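\documentclass[11pt,reqno]{amsart}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\kk}{\mathbb{K}}
\newcommand{\cg}{\mathcal{G}}
\newcommand{\ch}{\mathcal{H}}
\DeclareMathOperator{\CIM}{CIM}
\DeclareMathOperator{\init}{in}
\DeclareMathOperator{\lift}{Lift}
\DeclareMathOperator{\pa}{pa}

\begin{document}

\title[Characteristic Imset Ideals via Branch Swaps]{Characteristic Imset Ideals of Trees via Branch Swaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

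\begin{abstract}
The characteristic imsets of the orientations of a tree define a toric ideal. A theorem of Hollering, Johnson, Portakal and Solus states that this ideal has a Gr\"obner basis of square-free quadrics, which can be built by iterated quasi-independence gluing. We give a short direct proof. For an explicit weight vector, a Gr\"obner basis is formed by the binomials which exchange a branch of the tree between two orientations. We also give a short proof of their lifting theorem for gluings of ideals with weakly $Q$-homogeneous Gr\"obner bases. Finally, we show that the strong homogeneity asserted in the preprint version of their argument can fail, and that weak homogeneity holds in its place for a suitable weight.
\end{abstract}

\keywords{characteristic imset, Gr\"obner basis, toric ideal, quasi-independence}
\subjclass[2020]{13P10, 13P25, 62H22, 62R01}

\maketitle

\section{Introduction}
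\label{sec:intro}

Let $\cg$ be a directed acyclic graph (DAG) on $[n]=\{1,\dots,n\}$, and write $\pa_\cg(v)$ for the set of \emph{parents} of $v$, that is, the vertices $u$ with $u\to v$ in $\cg$. The statistical model of $\cg$ consists of the densities which factor as
\[
f(x_1,\dots,x_n)=\prod_{v=1}^n f(x_v\mid x_{\pa_\cg(v)}).
\]
DAGs with the same model are \emph{Markov equivalent}, and causal discovery seeks the equivalence class which best explains a data set.

Studen\'y, Hemmecke and Lindner \cite{SHL} encoded each class by a $0/1$-vector $c_\cg$, its \emph{characteristic imset}, and so turned this search into linear optimization over a polytope. The DAGs with a given skeleton $G$ span a face $\CIM_G$ of that polytope \cite{LRSa}. When the skeleton is a tree $T$, the edges of $\CIM_T$ are determined in \cite{LRSb} and a description by inequalities is given in \cite{HJS}.

The toric ideal $I_T$ of $\CIM_T$ was introduced by Hollering, Johnson, Portakal and Solus \cite{HJPS}. They extended Sullivant's toric fiber product \cite{Sul} to an operation called \emph{quasi-independence gluing}, and used it to obtain a square-free quadratic Gr\"obner basis of $I_T$ \cite[Corollary 4.7]{HJPS}. We prove their result in a more explicit form. If two orientations of $T$ direct an edge in the same way, then we may exchange their parts on one side of that edge. We call the resulting quadratic relation a \emph{swap binomial}.

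\begin{theorem}[Theorem~\ref{thm:swap} and Corollary~\ref{cor:main}]
\label{thm:intro}
Let $T$ be a tree with at least one edge. For the weight $\omega$ of Definition~\ref{def:weight}, the nonzero swap binomials form a Gr\"obner basis of $I_T$. The reduced Gr\"obner basis for $\omega$ consists of square-free quadratic binomials, and these can be constructed by iterated quasi-independence gluing of stars.
\end{theorem}

The only earlier proof that we know is the one in \cite{HJPS}. It uses Gr\"obner bases of toric ideals of bipartite graphs, the Ohsugi--Hibi criterion for their quadratic generation \cite{OH}, lemmas of \cite{Sul} on contractions of ideals, a lifting theorem, and an induction which needs a homogeneity lemma at each step. Our proof of Theorem~\ref{thm:intro} uses none of these. We compare two standard monomials with the same image. A pass towards the root shows that they have the same parent sets at every vertex, and a pass away from the root shows that they are equal. This also closes a gap, since the homogeneity lemma \cite[Lemma 4.6]{HJPS} fails for a tree with seven vertices. All our references to \cite{HJPS} concern the preprint of September 2022; we have not compared it with the journal text.

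Several ingredients are borrowed. Swaps are the familiar quadratic moves of decomposable models, studied by Dobra \cite{Dob} and by Ho\c{s}ten and Sullivant \cite{HS}, and our second pass is a sorting argument of the kind used for such models. Reversal of covered arrows is the basic move in Chickering's description of Markov equivalence \cite{Chi}. The recovery of large parent sets from an imset by M\"obius inversion appears in the proof of \cite[Lemma 5.3]{HJS}. What we add is the first pass, together with the weight that drives it. It recovers the parent sets of size at most one, which the imset does not record.

Section~\ref{sec:prelim} fixes notation and recalls the standard monomial criterion. In Section~\ref{sec:qig} we use this criterion to reprove the general lifting theorem of \cite{HJPS}. Section~\ref{sec:trees} contains the proof of Theorem~\ref{thm:intro} and takes only definitions from Section~\ref{sec:qig}. In Section~\ref{sec:hom} we give the counterexample to the homogeneity lemma and a corrected statement.

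\section{Preliminaries}
\label{sec:prelim}

Throughout, $\kk$ is a field, a \emph{binomial} is a difference of two monomials, and trees have at least one edge.

\subsection{Characteristic Imsets and Their Ideals}

\begin{definition}
Let $\cg$ be a DAG on $[n]$. For $S\subseteq[n]$ with $|S|\ge2$, put
\[
c_\cg(S)=\#\{v\in S : S\setminus\{v\}\subseteq \pa_\cg(v)\}\in\{0,1\}.
\]
The vector $c_\cg$ is the \emph{characteristic imset} of $\cg$.
\end{definition}

Two DAGs on $[n]$ are Markov equivalent if and only if their characteristic imsets agree \cite{SHL}, and the reader may take this as the definition. We need one instance of equivalence. An arrow $v\to u$ in an oriented tree is \emph{covered} if $\pa(v)=\emptyset$ and $\pa(u)=\{v\}$. Reversing it changes neither the skeleton nor any parent set of size at least two, so it preserves the imset.

\begin{definition}
Let $T$ be a tree. Let $\kk[z]$ have one variable for each Markov equivalence class of orientations of $T$, and write $z_\cg$ for the variable of the class of $\cg$. The \emph{characteristic imset ideal} $I_T$ is the kernel of
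\[
\psi_T:\kk[z]\to\kk[t_S : |S|\ge 2],\qquad z_\cg\mapsto t^{c_\cg}.
\]
\end{definition}

The ideal $I_T$ is homogeneous, because $c_\cg(e)=1$ for every edge $e$ of $T$.

\subsection{Gr\"obner Bases and Standard Monomials}

Give the variables of a polynomial ring real weights $\omega$, and let $\init_\omega(f)$ be the sum of the heaviest terms of $f$. Let $K$ be a homogeneous ideal and $B\subseteq K$ a finite set of nonzero homogeneous polynomials. Then $B$ is a \emph{pseudo-Gr\"obner basis} of $K$ if its initial forms generate $\init_\omega(K)$. It is a \emph{Gr\"obner basis} if, in addition, each of its elements has a unique heaviest monomial, called its \emph{leading} monomial. A monomial is \emph{$B$-standard} if it is divisible by none of these leading monomials. The following criterion is classical; compare \cite[Chapter 1]{Stu}.

\begin{lemma}
\label{lem:criterion}
Suppose that each element of $B$ has a unique heaviest monomial. Then $B$ is a Gr\"obner basis of $K$ if and only if the $B$-standard monomials are linearly independent modulo $K$.
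\end{lemma}

\begin{proof}
Division by $B$ replaces nonstandard monomials by combinations of strictly lighter monomials of the same degree, until only standard ones remain. If $f\in K$, a standard monomial occurring in $\init_\omega(f)$ survives this process, and the remainder is then a nontrivial dependence. Conversely, the initial form of a nontrivial dependence lies in $\init_\omega(K)$ but not in the ideal generated by the leading monomials.
\end{proof}

When $K$ is the kernel of a monomial map, the condition says that distinct standard monomials have distinct images.

\section{Quasi-Independence Gluings}
\label{sec:qig}

In this section we recall the gluing operation of \cite{HJPS} and deduce its lifting theorem from Lemma~\ref{lem:criterion}. Fix $Q\subseteq[r]\times[s]$ and homogeneous ideals $I\subseteq\kk[x_1,\dots,x_r]$ and $J\subseteq\kk[y_1,\dots,y_s]$.

\begin{definition}
Let $\phi_Q:\kk[z_{jk} : (j,k)\in Q]\to\kk[x,y]$ send $z_{jk}$ to $x_jy_k$, and let $I_Q$ be its kernel. The \emph{quasi-independence gluing} of $I$ and $J$ is $I\times_QJ=\phi_Q^{-1}(I+J)$.
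\end{definition}

\begin{definition}
Write a form of degree $d$ as $f=\sum_\ell c_\ell\, x_{j_{\ell1}}\cdots x_{j_{\ell d}}$, with some ordering of the factors of each monomial. Its \emph{lift} by $k\in[s]^d$ is
\[
f_k=\sum_\ell c_\ell\, z_{j_{\ell1}k_1}\cdots z_{j_{\ell d}k_d},
\]
provided that all these variables exist. The form $f$ is \emph{weakly $Q$-homogeneous} for a given weight if the orderings can be chosen so that $f_k$ exists whenever the lift of its leading monomial by $k$ exists. For a set $F$ of such forms we fix such orderings and let $\lift(F)$ be the set of all their lifts. Forms in $\kk[y]$ are treated symmetrically.
\end{definition}

Since $\phi_Q(f_k)=y_{k_1}\cdots y_{k_d}f$, lifts of elements of $I$ lie in $I\times_QJ$, and likewise for $J$.

\begin{theorem}[{\cite[Theorem 3.7 and Corollary 3.8]{HJPS}}]
\label{thm:lift}
Let $F_1$ and $F_2$ be weakly $Q$-homogeneous Gr\"obner bases of $I$ and $J$ for weights $\omega_1$ and $\omega_2$, and put $\omega(z_{jk})=\omega_1(x_j)+\omega_2(y_k)$. Let $H$ be a finite set of nonzero binomials generating $I_Q$, and let $B=\lift(F_1)\cup\lift(F_2)\cup H$.
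\begin{enumerate}
\item If $H$ is a Gr\"obner basis of $I_Q$ for a weight $\tau$, then $B$ is a Gr\"obner basis of $I\times_QJ$ for $\omega+\epsilon\tau$ whenever $\epsilon>0$ is small enough.
\item In any case, $B$ is a pseudo-Gr\"obner basis of $I\times_QJ$ for $\omega$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) For small $\epsilon$, the leading monomial of a lift is the lift of the leading monomial. The elements of $H$ are $\omega$-homogeneous, so they keep their $\tau$-leading monomials. Let $m$ be $B$-standard. If the leading monomial $x_{j_1}\cdots x_{j_d}$ of some $f\in F_1$ divided $\phi_Q(m)$, then $m$ would have a divisor $z_{j_1k_1}\cdots z_{j_dk_d}$, and this is the leading monomial of $f_k\in B$. The same applies to $F_2$. Hence $\phi_Q(m)$ is the product of an $F_1$-standard and an $F_2$-standard monomial. Such products are linearly independent in $\kk[x,y]/(I+J)=\kk[x]/I\otimes\kk[y]/J$. Distinct $B$-standard monomials give distinct products, because they are $H$-standard. Now apply Lemma~\ref{lem:criterion}.

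(2) The $\omega$-initial forms of $H$ generate $I_Q$ for every choice of $H$, so we may choose $H$ as in (1). Division by $B$ takes any $g\in I\times_QJ$ to zero, and no step raises the $\omega$-weight. Thus $g$ is a linear combination of monomial multiples of elements of $B$, none of which has a term $\omega$-heavier than $\init_\omega(g)$. Keeping the terms of top weight gives $\init_\omega(g)\in\langle\init_\omega(b):b\in B\rangle$.
\end{proof}

\section{Characteristic Imset Ideals via Branch Swaps}
\label{sec:trees}

In this section we prove Theorem~\ref{thm:intro}. Choose a root of $T$ and number the vertices $1,\dots,n$ in order of nondecreasing distance from it. Each $v>1$ then has exactly one smaller neighbor $p(v)$. The \emph{branch} at $v$ is the component containing $v$ after the edge $\{v,p(v)\}$ is deleted. All its vertices are at least $v$.

\begin{definition}
Let $v>1$, and let $\cg$ and $\ch$ be orientations of $T$ which agree on the edge $\{v,p(v)\}$. Let $\cg*_v\ch$ be the orientation which follows $\ch$ on the edges of the branch at $v$ and follows $\cg$ on all other edges. The associated \emph{swap binomial} is
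\[
z_\cg z_\ch-z_{\cg*_v\ch}\,z_{\ch*_v\cg}.
\]
\end{definition}

The orientation $\cg*_v\ch$ has the parent sets of $\ch$ on the branch and those of $\cg$ elsewhere. A swap therefore preserves the pair of parent sets at each vertex, and so swap binomials lie in $I_T$.

\begin{definition}
\label{def:weight}
Fix any total order on the subsets of $[n]$, and list the orientations of $T$ in the lexicographic order of their sequences $(\pa(1),\dots,\pa(n))$. Let $\rho(\cg)\ge1$ be the position of $\cg$ in this list, and let $a(\cg)$ be the number of arrows of $\cg$ which point towards the root. Put
\[
\omega(\cg)=a(\cg)-3^{-\rho(\cg)}.
\]
The lightest orientation in a class is its \emph{representative}. The variable of a class receives the weight of its representative.
\end{definition}

The total weight of two orientations $\cg,\ch$ is an integer minus the number $3^{-\rho(\cg)}+3^{-\rho(\ch)}\in(0,1)$, whose ternary digits determine the pair. So distinct quadratic monomials have distinct weights. Since $3^{-k}>2\cdot3^{-k-1}$, a pair of orientations is lighter than a second pair in each of these cases:
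\begin{enumerate}
\item[(A)] its total of $a$ is smaller;
\item[(B)] the totals of $a$ agree, and one of its members precedes both members of the second pair.
\end{enumerate}
Note that a swap preserves the total of $a$.

\begin{theorem}
\label{thm:swap}
The nonzero swap binomials form a Gr\"obner basis of $I_T$ for the weight $\omega$.
\end{theorem}

\begin{proof}
Let $m=z_{\cg_1}\cdots z_{\cg_d}$ and $m'=z_{\ch_1}\cdots z_{\ch_d}$ be standard monomials with the same image under $\psi_T$, written using representatives. By Lemma~\ref{lem:criterion} we must show that $m=m'$. Suppose not. After cancelling common factors we may assume that $d\ge1$ and that no $\cg_i$ equals any $\ch_j$. As $m$ is standard, no swap of two of the $\cg_i$ produces a lighter pair, even if the results are replaced by equivalent orientations. The same holds for the $\ch_i$.

For a vertex $v$ and a set $S$ of its neighbors, put
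\[
\delta(v,S)=\#\{i:\pa_{\cg_i}(v)=S\}-\#\{i:\pa_{\ch_i}(v)=S\}.
\]

\smallskip
\emph{Step 1: $\delta(v,S)=0$ when $|S|\ge2$.}
No two neighbors of $v$ are adjacent, so $c_\cg(S\cup\{v\})=1$ exactly when $S\subseteq\pa_\cg(v)$. Hence $\sum_{S'\supseteq S}\delta(v,S')=0$, and the claim follows by downward induction on $|S|$.

\smallskip
\emph{Step 2: $\delta$ vanishes identically.}
Every orientation has one parent set at each vertex and one arrow on each edge. By Step 1 it follows that
\begin{equation}
\label{eq:count}
\delta(v,\emptyset)+\sum_{u\text{ adjacent to }v}\delta(v,\{u\})=0
\qquad\text{and}\qquad
\delta(v,\{u\})+\delta(u,\{v\})=0
\end{equation}
for every vertex $v$ and every edge $\{u,v\}$, respectively. It is thus enough to show that $\delta(p(v),\{v\})=0$ for all $v>1$. Otherwise take the largest $v$ for which this fails, and write $p=p(v)$. By symmetry we may assume $\delta(p,\{v\})>0$. Every neighbor $u\ne p$ of $v$ satisfies $u>v$ and $p(u)=v$, so $\delta(v,\{u\})=0$. Now \eqref{eq:count} gives
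\[
\delta(v,\emptyset)=-\delta(v,\{p\})=\delta(p,\{v\})>0.
\]
So there are $i$ and $j$ with $\pa_{\cg_i}(p)=\{v\}$ and $\pa_{\cg_j}(v)=\emptyset$. Both orientations contain $v\to p$, and this arrow is covered in $\cg_i*_v\cg_j$. Reversing it there preserves the class and lowers $a$. If $i=j$, this contradicts the choice of $\cg_i$ as a representative. If $i\ne j$, then by (A) it contradicts the standardness of $m$.

\smallskip
\emph{Step 3: sorting.}
Let $\cg_1$ be lexicographically first among the $\cg_i$, and $\ch_1$ among the $\ch_i$. By symmetry we may assume that $\ch_1$ precedes $\cg_1$. Let $v$ be the first vertex at which their parent sets differ. By Step 2 there is $j\neq1$ with $\pa_{\cg_j}(v)=\pa_{\ch_1}(v)$. We have $v>1$, since otherwise $\cg_j$ would precede $\cg_1$. The orientations $\cg_j$ and $\ch_1$ have the same parents at $v$, and $\ch_1$ and $\cg_1$ have the same parents at $p(v)$, so all three agree on $\{v,p(v)\}$. The orientation $\cg_1*_v\cg_j$ has the parent sets of $\cg_1$ at $1,\dots,v-1$ and the parent set of $\ch_1$ at $v$. It therefore precedes $\cg_1$, and hence also $\cg_j$. By (B) this contradicts the standardness of $m$.
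\end{proof}

\begin{example}
Let $T$ be the path with vertices $1,\dots,5$ in order, and index each class by its set of vertices with two parents. The swap at $v=4$ of
\[
1\to2\leftarrow3\to4\leftarrow5\qquad\text{and}\qquad 1\leftarrow2\leftarrow3\to4\to5
\]
gives $z_{24}z_\emptyset-z_2z_4$. If instead $T$ is a star, then one side of every edge is a single vertex. All swap binomials vanish and $I_T=0$, in agreement with the fact that $\CIM_T$ is a simplex \cite{LRSb}.
\end{example}

It remains to construct the quadrics by gluing. Let $e=\{u,v\}$ be an edge of $T$ containing no leaf. Let $T_u$ consist of $e$ and the component of $T-e$ containing $u$, and define $T_v$ likewise. Let $Q$ be the set of pairs
\[
(\text{class of }\cg|_{T_u},\ \text{class of }\cg|_{T_v})
\]
as $\cg$ runs over the orientations of $T$. We use variables $x_j$ for $T_u$ and $y_k$ for $T_v$. The first assertion below is \cite[Theorem 4.4]{HJPS}, and we prove it by the same factorization.

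\begin{proposition}
\label{prop:glue}
The classes on $T$ correspond bijectively to $Q$, and $I_T=I_{T_u}\times_QI_{T_v}$. If $T_v$ is a star, then the nonzero quadratic binomials of $I_T$ are exactly
\begin{enumerate}
\item the minors $z_{jk}z_{j'k'}-z_{j'k}z_{jk'}$ with $j\ne j'$ and $k\ne k'$, and
\item the lifts $z_{jk}z_{j'k'}-z_{ik}z_{i'k'}$ of the nonzero binomials $x_jx_{j'}-x_ix_{i'}\in I_{T_u}$,
\end{enumerate}
taken over all indices for which the four variables exist.
\end{proposition}

\begin{proof}
A set $S$ with $c_\cg(S)=1$ consists of a vertex and some of its neighbors, so it lies in $T_u$ or in $T_v$. On the subsets of either subtree, $c_\cg$ is the imset of the restriction of $\cg$. This gives the bijection. It also shows that the monomial maps $\psi_T$ and $(\psi_{T_u}\otimes\psi_{T_v})\circ\phi_Q$ identify the same pairs of monomials. So they have the same kernel, which is $\phi_Q^{-1}(I_{T_u}+I_{T_v})$.

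If $T_v$ is a star, then $I_{T_v}=0$. Thus $z_{jk}z_{j'k'}-z_{il}z_{i'l'}$ lies in $I_T$ exactly when $y_ky_{k'}=y_ly_{l'}$ and $x_jx_{j'}-x_ix_{i'}\in I_{T_u}$. Order the factors so that $l=k$ and $l'=k'$. We obtain (1) if the binomial in $x$ is zero, and (2) otherwise.
\end{proof}

\begin{corollary}
\label{cor:main}
The reduced Gr\"obner basis of $I_T$ for $\omega$ consists of quadratic binomials in which both monomials are square-free. They can be constructed by iterated quasi-independence gluing of stars.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:swap} the initial ideal is generated in degree two. So the reduced basis consists of the nonzero binomials $m-m'$ in which $m$ is a quadratic monomial and $m'$ is the lightest monomial with the same image. A relation $2c=c'+c''$ among $0/1$-vectors forces $c=c'=c''$, so neither $m$ nor $m'$ is a square.

If $T$ is not a star, let $w,v,u$ be the first three vertices of a longest path. Then $\{u,v\}$ contains no leaf, $T_v$ is a star, and $T_u$ is smaller than $T$. Starting from a star and attaching one star at a time, rules (1) and (2) of Proposition~\ref{prop:glue} therefore produce all nonzero quadratic binomials of $I_T$. The previous paragraph selects the reduced basis from this list.
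\end{proof}

\section{$Q$-homogeneity and Future Directions}
\label{sec:hom}

In this section we examine the hypothesis of Theorem~\ref{thm:lift} for the gluing in Proposition~\ref{prop:glue}. Nothing here is needed for the proofs above. A form is \emph{strongly $Q$-homogeneous} if, for suitable orderings of their factors, all its monomials lift by the same tuples $k$. According to \cite[Lemma 4.6]{HJPS}, the ideals $I_{T_u}$ and $I_{T_v}$ are always generated by such forms. The following example shows otherwise.

\begin{example}
Let $T$ have edges $13,23,34,45,56,57$, and take $u=4$ and $v=5$. Consider the following four classes on $T_4$, named by their vertices with two parents. The class $\emptyset$ has no vertex with more than one parent. The only parent set of size at least two is $\pa(3)=\{1,2\}$ in the class $3$, and is $\pa(4)=\{3,5\}$ in the class $4$. The class $34$ has both of these parent sets. Then
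\[
x_\emptyset x_{34}-x_3x_4\in I_{T_4},
\]
and no third monomial has the same image. As $I_{T_4}$ contains no linear form, every homogeneous generating set has an element involving both monomials.

Let $k$ be the class on $T_5$ with $\pa(5)=\{6,7\}$, which forces $5\to4$. The classes $\emptyset$ and $34$ both allow this arrow, so $x_\emptyset x_{34}$ lifts by $(k,k)$. The class $3$ forces $3\to4\to5$, so $x_3x_4$ does not. Hence $I_{T_4}$ has no strongly $Q$-homogeneous generating set.
\end{example}

Weak homogeneity does hold once the weight is adapted to the gluing edge. In particular, Theorem~\ref{thm:lift} can be applied at every step of the construction in Corollary~\ref{cor:main}, with a new weight at each step.

\begin{proposition}
Let $e=\{u,v\}$ be an edge of a tree $T$ containing no leaf, and let $Q$ be as in Proposition~\ref{prop:glue}. For a suitable weight, the nonzero quadratic binomials of $I_{T_u}$ form a weakly $Q$-homogeneous Gr\"obner basis. The same holds for $I_{T_v}$.
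\end{proposition}

\begin{proof}
Root $T_u$ at its leaf $v$, and let $N$ be its number of vertices. In Definition~\ref{def:weight}, let the arrow $u\to v$ contribute $2N$ to $a$ instead of $1$. The proof of Theorem~\ref{thm:swap} is unchanged, so the nonzero quadratic binomials form a Gr\"obner basis.

Call a class on $T_u$ \emph{outward} if all its members contain $u\to v$, \emph{inward} if all contain $v\to u$, and \emph{free} otherwise. Two classes form a pair in $Q$ exactly when they have members which agree on $e$. So the partners of a class depend only on its type, and a free class is a partner of every class on $T_v$.

Let $m-m'\in I_{T_u}$ be a quadratic binomial with leading monomial $m$. A class is inward exactly when $v\in\pa(u)$ and $|\pa(u)|\ge2$, since $v\to u$ is covered when $\pa(u)=\{v\}$. By Step 1 above, which does not use standardness, $m$ and $m'$ have equally many inward factors. A representative contains $u\to v$ only if its class is outward, and all other arrows of two representatives contribute less than $2N$ to the total of $a$. So $m'$ has at most as many outward factors as $m$. We can therefore match the factors so that each factor of $m'$ is either free or of the same type as the corresponding factor of $m$. With this ordering, $m'$ lifts whenever $m$ does.
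\end{proof}

Our argument relies on the fact that every edge separates a tree. It does not apply to cycles, whose characteristic imset ideals are studied in \cite[Section 5]{HJPS}.

\begin{question}
For which other skeletons can a Gr\"obner basis of the characteristic imset ideal be described by exchanges of parent sets between two DAGs?
\end{question}

\end{document}
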